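# Composition Systems and the Inverse Cube Law

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Scale invariance refers to the observation that the statistics of natural images change very little when the images are magnified or reduced (Ruderman and Bialek [14]). The usual explanation is in terms of objects. If a scene is a collection of independent objects, then scaling in images reflects a power law for sizes (Ruderman [13]; see Alvarez et al. [1] for measurements). Exact invariance calls for one power in particular: the size $r$ must have density proportional to $r^{-3}$, and hence a tail proportional to $r^{-2}$. This "inverse cube law" underlies the image models of Chi ([2]), Mumford and Gidas ([10]), and Lee et al. ([9]). In these models the law is inferred from the invariance and then put in by hand.

In the composition systems of Geman, Potter and Chi ([6]), the size distribution is not an input. One specifies the primitives, the rules by which parts bind, and the frequencies of labels and of relations between parts. The distribution on objects, called a *compositional measure*, then solves a nonlinear equation. It is recommended in [6] that rules be made scale invariant (see also Potter [12] and Huang [7]). Suppose that this is done, and that the primitives are all of about the same size. *How large are the objects?*

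The purpose of this paper is to show that the exponent of the inverse cube law comes out by itself. We study one recursive binary rule on a large screen of dimension $d$, under the conditions of §3.2. Roughly, tolerances scale with the parts, parts of very different sizes rarely bind, and the binding value of a random placement says nothing about which parts were placed. Let $q$ be the probability of the primitives. We prove that there is a threshold $q_c\in(0,1)$ with the following properties (Theorem 4.2).

- If $q>q_c$, the limiting tail of the size distribution is lighter than every power.
- For *every* $q\le q_c$, the limiting tail lies between two constant multiples of $r^{-d}$. A fraction $1-q/q_c$ of the probability is lost in the limit, to objects nearly as large as the screen.

The exponent does not depend on the rule, the frequencies or the primitives, and no parameter has to be tuned. For one family of rules for lines, with small gaps, we prove that the tail is asymptotic to a constant times $r^{-2}$ (Proposition 4.3). For another we prove that it is not: sizes collect near a roughly geometric sequence, although the rule is exactly scale invariant and involves no lattice (Proposition 4.4). So the two-sided bound cannot in general be improved to a limit. Finally, the bound persists, for small $q$, when the binding value records all the relative coordinates of two segments, provided that the length of the composite varies enough (Theorem 5.1).

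Power laws have been derived from aggregation before. Closest in spirit is the inverse cascade of Gabrielov et al. ([5]), where mean-field rate equations for planar clusters, merging at a rate proportional to the product of their perimeters, also give a tail $r^{-2}$. Ferreira et al. ([4]) prove two-sided power bounds for stationary coagulation equations. In these models the exponent is set by a constant flux of mass. A compositional measure has no loss term and no conserved flux, and its equation is closer to the quadratic recurrence of Sinai and Vinogradov ([16]). The loss of excess probability to very large objects is an instance of condensation (cf. Janson [8]). To our knowledge, no size law has previously been derived from the equation for a compositional measure with a recursive geometric rule.

## 2 Example: Lines from Segments

We begin informally, with a scale-invariant version of the rule *line + line → line* of [6]. The primitives are oriented unit segments, placed uniformly on an $M\times M$ screen. Every line has a tail and a head, and its size is the distance between them. Fix $R>1$, $0<\Delta<\pi/2$ and $0<c_0<\cos\Delta$. Two lines $\alpha$ and $\beta$ may bind if:

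- their sizes agree within the factor $R$;
- the gap from the head of $\alpha$ to the tail of $\beta$ is at most $c_0$, in units of the smaller size;
- their directions differ by at most $\Delta$.

The composite runs from the tail of $\alpha$ to the head of $\beta$. The binding value is the pair (gap, angle), and its distribution is ours to choose.

Let $p_k$ be the probability that a line has size about $2^k$. Two such lines, placed independently, can bind with probability of order $4^k/M^2$. Under a compositional measure, the constituents of a composite are independent objects conditioned on their binding value. If we pretend that composition exactly doubles sizes, then $p_{k+1}=c\,4^kp_k^2$ for a normalizing constant $c$. In terms of $x_k=c\,4^{k+1}p_k$,
$$x_{k+1}=x_k^2. \tag{1}$$
The fixed point $x_k=1$ gives $p_k\propto4^{-k}$, which is the inverse cube law.

This fixed point is very unstable, and it might seem irrelevant. But $c$ is not free. If $x_0\le1$, then the composites have total probability at most a fixed multiple of $q$, which is too little when $q$ is small. If $x_0$ exceeds one by a fixed amount, then $p_k$ exceeds one long before $2^k$ reaches $M$. Normalization therefore forces $x_0\to1$ as $M\to\infty$.

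The context-free grammar $S\to SS$, $S\to t$ behaves quite differently. The number of its terminals has a power tail only at $q=1/2$, and for $q<1/2$ there is no compositional measure ([6], §4.3).

Equation (1) is only a heuristic. Sizes mix across octaves, and in general the size of a composite depends on every detail of its constituents, so that sizes obey no closed equation. We will replace (1) by two inequalities.

## 3 Scale-Free Rules and Their Measures

### 3.1 Composition Systems

We recall the definitions of [6], for a single label $l$ and binary compositions. There is a set $T$ of terminals, a *binding function* $B$ on ordered pairs of trees, and a set $\mathcal S$ of allowed values. We say that $\alpha$ and $\beta$ *bind* if $B(\alpha,\beta)\in\mathcal S$. The *objects* form the smallest set of trees that contains $T$, and contains $l(\alpha,\beta)$ whenever it contains two trees $\alpha,\beta$ that bind. All sets and functions are assumed measurable.

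Let $Q$ be a probability on $T\cup\{l\}$ and $Q_l$ a probability on $\mathcal S$. Given a probability $P$ on objects, let $P_l^*$ be the distribution of $B$ under $P\times P$. Then $P$ is *compositional* if it agrees with $Q$ on $T$, if $Q_l\ll P_l^*$, and if
$$dP(l(\alpha,\beta))=Q(l)\,\frac{dQ_l}{dP_l^*}(B(\alpha,\beta))\,dP(\alpha)\,dP(\beta). \tag{2}$$

### 3.2 Sizes and Binding Volumes

A terminal will be a location in $\mathbb R^d$ together with a mark, such as a direction and a length, on which $SO(d)$ acts. Rigid motions $g$ act on trees through their leaves. We write $dg$ for Lebesgue measure on translations times the uniform probability on $SO(d)$. The *anchor* $x(\omega)$ of a tree is the location of its left-most leaf.

We assume that $B(g\alpha,g\beta)=B(\alpha,\beta)$, and that every object has a *size* $s(\omega)=s(g\omega)$. The *binding volume* of two objects is
$$V(\alpha,\beta)=\int 1\{B(\alpha,g\beta)\in\mathcal S\}\,dg .$$
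Write $s_-$ and $s_+$ for the smaller and the larger of $s(\alpha)$ and $s(\beta)$.

> **Definition.** The rule is *scale free* if there are constants $A\ge2$, $\delta>0$ and a probability $\lambda$ on $\mathcal S$ such that terminals have sizes in $[1,A]$ and the following hold for all objects.
>
> **a.** If $\alpha$ and $\beta$ bind, then $|x(\alpha)-x(\beta)|\le As_+$ and $s_++s_-/A\le s(l(\alpha,\beta))\le As_+$.
>
> **b.** $V(\alpha,\beta)\le A\,s_-^d\,(s_-/s_+)^\delta$.
>
> **c.** For each $k\ge0$, the objects with sizes in $[2^k,2^{k+1})$ can be divided into at most $A$ classes, so that $V(\alpha,\beta)\ge2^{dk}/A$ whenever $\alpha$ and $\beta$ are in the same class.
>
> **d.** $\int1\{B(\alpha,g\beta)\in E\}\,dg=V(\alpha,\beta)\lambda(E)$ for all $E\subseteq\mathcal S$.

**Remarks.**

1. Exact invariance under dilations is not required. Both $B$ and $s$ may depend on the whole tree.

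2. Condition (b) follows from (a), after enlarging $A$, if parts can bind only when their sizes are within a fixed ratio. Condition (d) is automatic for a "yes-or-no" rule, in which $\mathcal S$ is a single point.

3. The rule of §2 is scale free. The composite has size at least $s_++(\cos\Delta-c_0)s_-$, and $V=c_0^2\Delta s_-^2$ when $s_+\le Rs_-$. The density of $\lambda$ is proportional to the gap.

4. Let $n(\omega)$ be the number of leaves. By (a) and induction, $s(\omega)\le A^{n(\omega)}$ and $n(\omega)\le s(\omega)^A$. For the second bound, use $(s_++s_-/A)^A\ge s_+^A+s_-^A$.

### 3.3 The Measure on a Finite Screen

Call an object anchored at the origin a *form*, and let $\Omega^\circ$ be the set of forms. Fix a scale-free rule, a rotation-invariant probability $\nu$ on terminal forms, and any distribution $dQ_l=\varphi\,d\lambda$ on binding values.

The screen is the torus $\mathbb R^d/M\mathbb Z^d$, with $M>2A^2$. Relative positions on a torus make sense only at short range, so we apply the rule only to constituents of size less than $L=M/(2A)$. By (a), the anchors of constituents are then less than $M/2$ apart, and an object on the screen unrolls uniquely into $\mathbb R^d$. It is thus an anchor on the torus together with a form in $\Omega_M^\circ$, the set of forms that are terminals or have two constituents of size less than $L$. Every form of size less than $L$ is in $\Omega^\circ_M$.

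Fix $q\in(0,1)$. Let $Q(l)=1-q$, and on terminals let $Q=q\,(\text{uniform}\times\nu)$.

For measures $m,m'$ on forms, define
$$(m\circ m')(E)=\iiint\varphi(B(\alpha,g\beta))\,1\{l(\alpha,g\beta)\in E\}\,dg\,m(d\alpha)\,m'(d\beta),$$
with $\varphi=0$ off $\mathcal S$. By (d), the total mass of $m\circ m'$ is $\iint V\,dm\,dm'$. Put $\nu_1=\nu$ and $\nu_n=\sum_{i+j=n}\nu_i\circ\nu_j$. Then $\nu_n$ is a finite, rotation-invariant measure on forms with $n$ leaves, and $\nu_2\ne0$ by (c). For $z>0$ let
$$m_z=\sum_{n\ge1}z^n\nu_n,\qquad\text{so that}\qquad m_z=z\nu+m_z\circ m_z. \tag{3}$$
By Remark 4, $W_M(z)=m_z(\Omega_M^\circ)/z$ is a polynomial. It increases strictly from $1$ to $\infty$.

**Proposition 3.1** *There is exactly one compositional measure on the screen. Under it the anchor is uniform and independent of the form, and the form has distribution*
$$P_M=\frac q{z_M}\,m_{z_M}\ \text{ on }\Omega_M^\circ,\qquad\text{where } W_M(z_M)=1/q. \tag{4}$$

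**Proof.** Let $P$ be compositional. Equation (2) expresses $P$ on objects with $n$ leaves in terms of $P$ on objects with fewer leaves. Since $B$ is invariant under motions, induction shows that $P=\text{uniform}\times m$, with $m$ rotation invariant. By (d), for $E\subseteq\mathcal S$,
$$P_l^*(E)=M^{-d}\,\bar V\,\lambda(E),\qquad \bar V=\iint_{s_+<L}V\,dm\,dm>0 .$$
So (2) says that $m=q\nu+c\,m\circ m$ on $\Omega_M^\circ$, where $c=(1-q)/\bar V$. Sorting by the number of leaves gives $m=\sum q^nc^{n-1}\nu_n=(q/z)m_z$ on $\Omega^\circ_M$, with $z=cq$. Total mass one forces $z=z_M$.

Conversely, the measure (4) satisfies $m=q\nu+c\,m\circ m$ on $\Omega^\circ_M$, with $c=z_M/q$. Taking total masses gives $c\bar V=1-q$, and (2) follows. $\square$

## 4 The Distribution of Sizes

We write $a\asymp b$ if $a/b$ lies between two positive constants. In §4.1 and §4.2 these constants, and those named $C$ and $\Lambda$, depend only on $A$, $\delta$ and $d$. Put $J=\lceil\log_2A\rceil$ and $K=(J+1)A^3$.

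### 4.1 The Critical Measure

**Proposition 4.1** *For a scale-free rule there is a $z_c\asymp1$ such that $m_z$ is finite if and only if $z\le z_c$. If $z<z_c$, then $m_z(s>r)$ decreases faster than every power of $r$. There is a constant $\Lambda$ such that*
$$m_{z_c}(s>r)\asymp m_{z_c}(r<s\le\Lambda r)\asymp r^{-d},\qquad r\ge1 .$$

**Proof.** Let $O_k$ be the octave $\{\omega\in\Omega^\circ:2^k\le s(\omega)<2^{k+1}\}$, and let
$$x_k=x_k(z)=2^{dk}m_z(O_k),$$
so that $x_k=0$ for $k<0$. By Remark 4, each $x_k$ is a polynomial in $z$, with nonnegative coefficients and no constant term.

*Two inequalities.* One of the classes in $O_k$ has mass at least $2^{-dk}x_k/A$. By (c), pairs from this class contribute at least $2^{-dk}x_k^2/A^3$ to $m_z\circ m_z$. By (a), this contribution lies in $O_k\cup\dots\cup O_{k+J}$. Hence
$$\max_{k\le j\le k+J}x_j\ge x_k^2/K. \tag{5}$$

In the other direction, a composite in $O_k$ has its larger constituent in some $O_j$ with $k-J\le j\le k$, and its smaller constituent in some $O_i$ with $i\le j$. By (b), such pairs contribute at most
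$$2\cdot A\,2^{d(i+1)}2^{\delta(i+1-j)}\cdot2^{-di}x_i\cdot2^{-dj}x_j .$$
Multiply by $2^{dk}$, sum over $i$ and $j$, and add the terminals:
$$x_k\le z\,2^{dJ}1\{k\le J\}+C\Big(\sum_{j=k-J}^kx_j\Big)\Big(\sum_{i\le k}2^{-\delta(k-i)}x_i\Big). \tag{6}$$

*Large values explode.* Iterating (5) gives
$$\max_{k\le j\le k+nJ}x_j\ge K(x_k/K)^{2^n}. \tag{7}$$
Since $m_z(O_j)=2^{-dj}x_j$, the measure $m_z$ is infinite as soon as one $x_k$ exceeds $K$.

*Small values persist.* Choose $\eta\in(0,1)$ and an integer $J'>J$ such that
$$C(J+1)\,\frac{\eta+2K2^{-\delta J'}}{1-2^{-\delta}}\le\frac13 .$$
Suppose that for some $k\ge J'$,
$$x_i\le2K\ \text{ for all } i\le k,\qquad x_i\le\eta\ \text{ for } k-J'<i\le k. \tag{8}$$
We claim that $x_{k+1}\le\eta$. If not, decrease $z$ until $x_{k+1}=\eta$. This preserves (8), and then (6) gives $\eta\le\eta/3$, a contradiction. By induction, (8) implies that $x_i\le\eta$ for all $i>k$, so that $m_z$ is finite.

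If $z2^{dJ}\le\eta/3$, the same argument can be started at $x_0$. It shows that $x_k\le\eta$ for every $k$.

*The threshold.* Let $z_c=\sup\{z:m_z(\Omega^\circ)<\infty\}$. We have just seen that $z_c\ge\eta2^{-dJ}/3$. For $z<z_c$ every $x_k$ is at most $K$. Since $x_0+\dots+x_J\ge z$, it follows that $z_c\le(J+1)K$. By continuity, $x_k(z_c)\le K$ for all $k$. So $m_{z_c}$ is finite, and $m_{z_c}(s>r)\le2^{d+1}Kr^{-d}$.

Suppose that $x_i(z_c)<\eta$ for $J'$ consecutive indices $i\ge1$. Condition (8) involves only finitely many polynomials, so it would hold at some $z>z_c$. Then $m_z$ would be finite, which is impossible. Now take $\Lambda=2^{J'+1}$. The interval $(r,\Lambda r]$ contains $J'$ consecutive octaves, and therefore $m_{z_c}(r<s\le\Lambda r)\ge\eta(\Lambda r)^{-d}$.

*Below the threshold.* Forms in $O_k$ have at least $k/J$ leaves. So for $z<z_c$ we have $x_k(z)\le K(z/z_c)^{k/J}\to0$. The last sum in (6) then tends to zero, and (6) gives $x_k\le o(1)\max_{k-J\le j<k}x_j$. Hence $x_k$ decreases faster than every exponential. $\square$

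The lower bound uses an idea familiar from statistical mechanics (cf. Simon [15]): a condition that implies subcriticality, and that can be checked at a finite scale, must fail at the critical point.

### 4.2 Large Screens

Define
$$q_c=\frac{z_c}{m_{z_c}(\Omega^\circ)}\in(0,1),\qquad P_c=\frac{m_{z_c}}{m_{z_c}(\Omega^\circ)},\qquad L_M=\frac M{(\log M)^{J+1}} .$$
These do not depend on $q$. By Proposition 4.1, $P_c(s>r)\asymp r^{-d}$ for $r\ge1$.

**Theorem 4.2** *Let the rule be scale free, fix $q$, and let $M\to\infty$.*

*(i) If $q>q_c$, then $P_M$ converges in total variation to a probability $P_\infty$, and $P_\infty(s>r)$ decreases faster than every power of $r$.*

*(ii) If $q\le q_c$, then the restriction of $P_M$ to $\{s\le L_M\}$ converges in total variation to $P_\infty=(q/q_c)P_c$. In particular, $P_M(s>L_M)\to1-q/q_c$. For all large $M$,*
$$P_M(r<s\le\Lambda r)\asymp q\,r^{-d},\qquad1\le r\le L_M/\Lambda .$$

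**Proof.** The functions $W_M$ increase to $W(z)=m_z(\Omega^\circ)/z$. On $(0,z_c]$, $W$ increases continuously and strictly from $1$ to $1/q_c$. Beyond $z_c$ it is infinite. Let $z_\infty$ be the root of $W(z)=1/q$ in case (i), and let $z_\infty=z_c$ in case (ii). Then $W_M(z_\infty)\le1/q$, while $W(z)>1/q$ for every $z>z_\infty$. Hence $z_M\downarrow z_\infty$.

The number of leaves is bounded on each octave. So, on each octave, $P_M$ converges in total variation to $P_\infty=(q/z_\infty)m_{z_\infty}$. In case (i) this limit has mass one, and the assertion follows from Proposition 4.1.

In case (ii) we claim that, for large $M$,
$$x_k(z_M)\le2K\quad\text{whenever }2^k\le L_M .$$
Since $P_M$ is a probability, $x_j(z_M)\le M^dz_M/q$ whenever $2^{j+1}\le L$. Let $n$ be the least integer with $2^n\ge(d+1)\log_2M$. If $2^k\le L_M$, then $2^{k+nJ+1}=O(M/\log M)$, which is eventually less than $L$. If also $x_k(z_M)>2K$, then (7) gives a $j\le k+nJ$ with $x_j(z_M)\ge M^{d+1}$. This is a contradiction for large $M$.

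The claim bounds the contribution of the high octaves, uniformly in $M$. This proves the convergence on $\{s\le L_M\}$ and the upper bound. The lower bound follows from Proposition 4.1, because $m_{z_M}\ge m_{z_c}$. $\square$

**Remarks.**

1. The logarithm of the factor in front of $dP(\alpha)\,dP(\beta)$ in (2) is the number of bits saved by a composition. As pointed out in [6], it is usually hard to compute. Here it equals
$$d\log_2M+\log_2\varphi(B(\alpha,\beta))+\log_2(z_\infty/q)+o(1),$$
and $z_\infty$ stays at $z_c$ throughout the range $q\le q_c$.

2. Some condition like (b) is needed. Keep (a), (c) and (d), which suffice for Proposition 3.1. Suppose that $V(\alpha,t)\ge c\,s(\alpha)^\theta$ for all terminals $t$, with $c,\theta>0$. A form built by adding terminals one at a time has size at least $n/A$ when it has $n$ leaves. Hence $\nu_{n+1}(\Omega^\circ)\ge(cA^{-\theta})^n(n!)^\theta$, and every $m_z$ is infinite. Then $z_M\to0$, and for every $q$ the composites of bounded size have vanishing probability.

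3. The torus and the cutoff $L$ are not the cause of the effect. Take a yes-or-no rule for which objects that fit in a bounded region have bounded size. Put the terminals uniformly in $[0,M]^d$, with no cutoff. The derivative in (2) is constant on $\mathcal S$, so sorting by leaves gives the form the distribution $(q/z)\theta_Mm_z$. Here $M^d\theta_M(\omega)$ is the volume of the translations that put $\omega$ in the cube, and $z$ is fixed by normalization. Since $\theta_M\uparrow1$, the first two paragraphs of the proof give the same $q_c$, and the same limit $P_\infty$ on each octave.

### 4.3 Examples

**1. Clusters.** Let the terminals be balls of unit diameter in $\mathbb R^d$, and let the size of an object be the diameter of the union of its leaves. Let two objects bind if $s_+\le2s_-$ and the distance between their anchors is between $2s_+$ and $3s_+$. This yes-or-no rule is scale free. It remains so under any further motion-invariant requirement on the two shapes, as long as every such pair keeps a fixed fraction of its placements.

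**2. Dashed Lines.** Identify the plane with $\mathbb C$. Let $\alpha$ have tail $a$, head $b$ and size $s_1=|b-a|$, and let $\beta$ have tail $a'$, head $b'$ and size $s_2$. Tails serve as anchors, and the composite runs from $a$ to $b'$. Put
$$\zeta=\log\frac{|b'-a|}{s_1+s_2},\qquad\psi=\arg\frac{b'-a}{b-a},\qquad\chi=\arg\frac{b'-a'}{b-a},\qquad w=\frac{4s_1s_2}{(s_1+s_2)^2}.$$
Fix $\kappa\ge0$, $1<R\le\infty$, $0<\epsilon\le\log2$ and $0<\Delta<\pi/2$. Pairs with $s_+>Rs_-$ do not bind. For the others let
$$B=(\zeta,\ w^{-\kappa/2}\psi,\ w^{-\kappa/2}\chi),\qquad\mathcal S=[0,\epsilon]\times[-\Delta,\Delta]^2 .$$
Thus $\epsilon$ limits the gap, and $\kappa$ says how much better aligned two dashes must be when their lengths differ. The rule is invariant under all similarities.

In these coordinates $dg=(s_1+s_2)^2e^{2\zeta}\,d\zeta\,d\psi\,d\chi/2\pi$. So (d) holds, with $V=V_0(s_1+s_2)^2w^\kappa$ for $s_+\le Rs_-$ and a constant $V_0$. The rule is scale free if $R<\infty$ or $\kappa>2$. If $R=\infty$ and $\kappa<2$, then Remark 2 of §4.2 applies instead.

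For this rule the sizes do obey a closed equation. Let
$$\mu(dr)=16V_0\,E_{Q_l}[e^{2\zeta}]\ r^2\,m_{z_c}(s\in dr),\qquad\gamma=\kappa-2 .$$
Let $Z\in[0,\epsilon]$ have the distribution of $\zeta$ under $Q_l$, reweighted by $e^{2\zeta}$. Then (3) becomes
$$\int f\,d\mu=\int f\,d\mu_0+\iint_{s_+\le Rs_-}w^\gamma\,Ef\big((s_1+s_2)e^Z\big)\,\mu(ds_1)\,\mu(ds_2) \tag{9}$$
for $f\ge0$, where $\mu_0$ is the part of $\mu$ that comes from terminals. By Proposition 4.1, $\mu[r,2r]$ is bounded above, and $\mu(r,\Lambda r]$ is bounded below for $r\ge1$. The next two examples are special cases.

**3. The Exact Law.**

**Proposition 4.3** *Let $R=\infty$ and $2<\kappa\le5$. There is an $\epsilon_0(\kappa)>0$ such that, for $\epsilon\le\epsilon_0(\kappa)$ and for every $\nu$ and $Q_l$ as in §3.3, $r^2P_c(s>r)$ has a finite positive limit as $r\to\infty$.*

**Proof.** We reduce (9) to a scalar Volterra equation, and then use a frequency-domain argument of Popov type (cf. Nohel and Shea [11]).

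*A scalar equation.* Let $f_t(r)=(re^{-t})^\gamma\exp(-re^{-t})$, and define
$$H(t)=\frac{4^\gamma\,\Gamma(\gamma)}{\Gamma(2\gamma)}\int f_t\,d\mu .$$
Define $H_0$ in the same way from $\mu_0$. In the identity
$$\sigma^{-\gamma}e^{-\theta\sigma}=\frac1{\Gamma(\gamma)}\int_\theta^\infty(\theta'-\theta)^{\gamma-1}e^{-\theta'\sigma}\,d\theta',$$
take $\sigma=s_1+s_2$, $\theta=e^{-t}$ and $\theta'=\theta/y$. The result is
$$w^\gamma f_t(s_1+s_2)=\frac{4^\gamma}{\Gamma(\gamma)}\int_0^1y^{\gamma-1}(1-y)^{\gamma-1}f_{t+\log y}(s_1)\,f_{t+\log y}(s_2)\,dy .$$
Hence (9) gives
$$H(t)=H_0(t)+E\,[H(t-X)^2],\qquad X=Z-\log Y, \tag{10}$$
where $Y$ has the Beta$(\gamma,\gamma)$ distribution and is independent of $Z$.

By the bounds on $\mu$, the functions $H,H',H''$ are bounded and vanish rapidly at $-\infty$, and $\liminf_{t\to\infty}H(t)>0$. Both $H_0$ and $H_0'$ are integrable.

We also need a bound that is uniform in $\epsilon$. Let $\bar\mu=\sup_r\mu[r,2r]<\infty$. Pairs from $[r,2r]$ have $w\ge8/9$, and their composites lie in $[2r,8r]$. So $(8/9)^\gamma\bar\mu^2\le2\bar\mu$. Therefore $H\le\bar H$, for a constant $\bar H$ that depends only on $\gamma$.

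*A frequency inequality.* We claim that there is a $\tau>0$ such that, for small $\epsilon$ and all $\xi>0$,
$$\tau\,\frac{E\sin\xi X}{\xi}-E\cos\xi X\ge-\frac1{4\bar H}. \tag{11}$$
First replace $Z$ by zero. By the product formula for the gamma function,
$$EY^{i\xi}=\frac{\Gamma(\gamma+i\xi)\Gamma(2\gamma)}{\Gamma(2\gamma+i\xi)\Gamma(\gamma)}=\varrho(\xi)e^{-i\Theta(\xi)},\qquad\Theta(\xi)=\sum_{k\ge0}\Big(\arctan\frac\xi{\gamma+k}-\arctan\frac\xi{2\gamma+k}\Big),$$
where $\varrho>0$ and $\varrho(\xi)\to0$ as $\xi\to\infty$. The left side of (11) is then
$$\varrho(\xi)\,\frac{\sqrt{\tau^2+\xi^2}}\xi\,\sin\Big(\Theta(\xi)-\arctan\frac\xi\tau\Big).$$

If $1\le\gamma\le3$, take $\tau=\gamma$. Since $\gamma+1\le2\gamma\le\gamma+3$, comparison with telescoping sums gives
$$0\le\Theta(\xi)-\arctan\frac\xi\gamma\le\arctan\frac\xi{\gamma+1}+\arctan\frac\xi{\gamma+2}<\pi .$$
So the left side of (11) is nonnegative.

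If $0<\gamma<1$, then $0<\Theta<\pi/2$. So $\xi^{-1}E\sin\xi X$ is positive, and is bounded away from zero for bounded $\xi$. Since $\varrho\to0$, a large $\tau$ makes the left side of (11) at least $-1/(8\bar H)$.

Restoring $Z$ changes the left side by at most $\tau\epsilon+\sup_\xi\varrho(\xi)\min(2,\epsilon\xi)$, which tends to zero with $\epsilon$. This proves (11).

*An energy estimate.* Fix $t_1$, and let $u=(H^2)'$ on $(-\infty,t_1]$ and $u=0$ elsewhere. Define
$$u_1(t)=E\int_0^Xu(t-x)\,dx,\qquad u_2(t)=E\,u(t-X).$$
The real parts of the corresponding Fourier multipliers are $\xi^{-1}E\sin\xi X$ and $E\cos\xi X$. So (11) and Plancherel's theorem give
$$\tau\int uu_1-\int uu_2\ge-\frac1{4\bar H}\int u^2 .$$
For $t\le t_1$, (10) shows that $u_1=H^2-H+H_0$ and $u_2=H'-H_0'$. Now $2HH'(H^2-H)$ is the derivative of a bounded function, so $\int uu_1=O(1)$, uniformly in $t_1$. Also $uH'\ge u^2/(2\bar H)$, so
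$$\int uu_2\ge\frac1{2\bar H}\int u^2-O(1).$$
Together these give $\int u^2=O(1)$.

Thus $(H^2)'$ is square integrable. It is also uniformly continuous, so it tends to zero. By (10) and dominated convergence, $H^2-H\to0$. Since $H$ stays away from zero, $H(t)\to1$.

*Conclusion.* We have shown that the Laplace transform of $r^\gamma\mu(dr)$ is asymptotic to $c\,\theta^{-\gamma}$ as $\theta\downarrow0$, with $c>0$. By Karamata's Tauberian theorem ([3], §XIII.5), this measure gives $(0,r]$ a mass asymptotic to $c\,r^\gamma/\Gamma(\gamma+1)$. Integration by parts then gives $\int_{(r,\infty)}y^{-2}\mu(dy)\sim c\,r^{-2}/(2\Gamma(\gamma))$. The left side is a constant multiple of $P_c(s>r)$. $\square$

**4. A Pyramid.** Now let the constituents be nearly equal in length. Take $\kappa=2$ and $R=e^U$ with $U=1/20$, and let all terminals have length one. With no gaps, the objects would be the balanced trees of Example 3 in [6], with sizes $2^n$.

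One would expect random gaps to wash this structure out. Indeed, the size of a composite has a density. If $\zeta$ has support $[0,\epsilon]$, then the support of the size contains every interval $[2^n,2^ne^{n\epsilon}]$, and hence a half-line. Nevertheless the structure survives at all scales. In this example we regard $\mu$ as a measure on $y=\log r$.

**Proposition 4.4** *For this rule, if $\epsilon$ is small enough, then for every $Q_l$ there are numbers $t_n$, $n\ge0$, with $|t_{n+1}-t_n-\log2|\le10\epsilon$, such that*
$$\mu(t_n-3U,\,t_n+3U]\ge1/5,\qquad\mu(t_n+3U,\,t_{n+1}-3U]\le\epsilon^3 .$$
*Consequently $r^2P_c(s>r)$ has no limit.*

**Proof.** Here $\gamma=0$. In (9), two points with $|y_1-y_2|\le U$ produce, with weight one, the point
$$y=\log2+\frac{y_1+y_2}2+\log\cosh\frac{y_1-y_2}2+Z. \tag{12}$$
For small $\epsilon$, both $y_1$ and $y_2$ are within $0.6U$ of $y-\log2$. All constants below are absolute.

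*Two bounds.* Pairs from an interval of length $U$ produce points in an interval of length $2U$. As in the previous proof, it follows that every interval of length $U$ has mass at most $2$.

Next let $\ell_\pm=\log2\pm U$. We claim that $\theta=\mu(y-\ell_+,y]$ exceeds $1/4$ for every $y\ge0$. By (9),
$$\mu(y,y+\ell_-]\le\theta^2,\qquad\mu(y+\ell_-,y+2\ell_-]\le(\theta+\theta^2)^2 .$$
Since $\ell_+<2\ell_-$, the inequality $\theta\le1/4$ would give $\mu(y,y+\ell_+]\le3\theta/4$. Iterating would contradict the lower bound of Proposition 4.1.

*The induction.* Put $t_j=j\log2$ for $j\le0$. Write $N_j=(t_j-3U,t_j+3U]$, and let $G_j$ be the gap between $N_{j-1}$ and $N_j$. Suppose that $t_j$ has been chosen for $j\le n$, with
$$|t_j-t_{j-1}-\log2|\le10\epsilon,\qquad\int_{N_j}(y-t_j)^2d\mu\le100\epsilon^2\mu(N_j),\qquad\mu(G_j)\le\epsilon^3. \tag{13}$$
This holds for $n=0$, because below $\log2$ the measure $\mu$ is an atom at zero.

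Let $D$ be the set of points of $(t_{n-1}+U,t_n+4U]$ at distance more than $U$ from $t_n$. The part of $D$ up to $t_n+3U$ has mass $O(\epsilon^2)$, by (13), Chebyshev's inequality and $\mu(N_j)\le12$. The rest of $D$ is produced by pairs from $(t_{n-1}+2U,t_{n-1}+5U]$, which lies in the first part. So $\mu(D)=O(\epsilon^2)$. Since $N_n\cup D$ contains the interval of length $\ell_+$ ending at $t_n+3U$, we get $\mu(N_n)\ge1/5$.

Let $Y_1,Y_2$ be independent, each distributed as $\mu$ normalized on $N_n$, and put $t_{n+1}=\log2+EY_1$. The first part of (13) then holds for $j=n+1$.

A point of $G_{n+1}\cup N_{n+1}$ is produced by a pair from $(t_{n-1}+U,t_n+4U]$. If one member of the pair is within $U$ of $t_n$, then both are in $N_n$, and the point produced is in $N_{n+1}$. Otherwise both are in $D$, and such pairs have total mass $O(\epsilon^4)$. In particular, $\mu(G_{n+1})\le\epsilon^3$ for small $\epsilon$.

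For $|u|\le U$ we have $\log\cosh(u/2)\le U|u|/8$. So by (12) and Minkowski's inequality, pairs from $N_n$ contribute at most
$$\mu(N_n)^2\Big(\frac{10\epsilon}{\sqrt2}+\frac U8\,10\sqrt2\,\epsilon+\epsilon\Big)^2\le81\epsilon^2\mu(N_n)^2$$
to $\int_{N_{n+1}}(y-t_{n+1})^2d\mu$. Other pairs contribute $O(\epsilon^4)$. On the other hand, any two points within $U/2$ of $t_n$ bind, so $\mu(N_{n+1})\ge(1-O(\epsilon^2))\mu(N_n)^2$. Since $\mu(N_n)\ge1/5$, the second part of (13) holds for $j=n+1$ when $\epsilon$ is small. This completes the induction.

Finally, if $r^2P_c(s>r)$ had a limit, then integration by parts would show that $\mu(y,y+6U]$ has a limit as $y\to\infty$. But $N_n$ has length $6U$, and $G_n$ is longer than $6U$. $\square$

## 5 Relative Coordinates

Condition (d) excludes binding values that report the ratio of the two sizes. One such choice is suggested in [6], namely the full set of relative coordinates of two segments. In the notation of Example 2, this is
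$$B=(\rho_1,\rho_2)=\Big(\frac{a'-a}{b-a},\ \frac{b'-a}{b-a}\Big)\in\mathbb C^2 .$$
Put $u=\log|\rho_2-\rho_1|$ and $v=\log|\rho_2|$. If $\alpha$ has log-size $y$, then $\beta$ has log-size $y+u$, and the composite has log-size $y+v$. In place of the number $z_M$ there is now an unknown function of $u$, and the monotonicity used in §4 is lost. We can do without it if $v$ is spread more widely than $|u|$.

Assume the following, for some $U>0$.

- The set $\mathcal S$ is compact, and $|u|\le U<v$ on $\mathcal S$.
- $Q_l$ has a Lebesgue density. Under $Q_l$, the pair $(u,v)$ has a bounded density $f$, which is bounded away from zero on $[-U,U]\times I$ for an interval $I$ of length greater than $U$.
- The log-size of a terminal has a bounded density $f_0$, supported in $[0,\log A]$ and bounded away from zero on an interval of length greater than $U$.

Here $A$ is taken large enough that (a) holds. The screen and $Q$ are as in §3.3. Constants in this section depend only on $A$, $\mathcal S$, $f$ and $f_0$.

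**Theorem 5.1** *Under these assumptions, a compositional measure exists for every $q\in(0,1)$ and $M>2A^2$. There are constants $q_1>0$, $\Lambda$ and $C$ such that, if $q<q_1$ and $M$ is large enough, then every compositional measure $P$ satisfies*
$$P(r<s\le\Lambda r)\asymp q\,r^{-2},\qquad1\le r\le M/(\log M)^C .$$

**Proof.** *The equation for sizes.* Let $P$ be compositional. By induction on the number of leaves, the tail and direction of an object are uniform and independent of its log-size, which has a density $p$. Under $P\times P$, the pair $(y,B)$ has density proportional to $p(y)p(y+u)e^{2y-2u}$, for $B\in\mathcal S$ and $y,y+u<\log L$. Put
$$p_u(y)=p(y)p(y+u)e^{2y}\,1\{y,\,y+u<\log L\},\qquad F(u)=\int p_u(y)\,dy .$$
Then (2) gives
$$p(t)=qf_0(t)+(1-q)\iint f(u,v)\,\frac{p_u(t-v)}{F(u)}\,du\,dv. \tag{14}$$
Since $p\ge qf_0$, we have $F(u)\ge cq^2$ for $|u|\le U$.

Conversely, a solution $p$ of (14) prescribes $P_l^*$ on $\mathcal S$, and hence the derivative in (2). Use this derivative to build $P$ by induction on the number of leaves. Its log-size density solves (14), with $F$ held fixed. That equation has only one solution vanishing for $t<0$, because $v$ and $v-u$ are bounded away from zero. So the density is $p$, and $P$ is compositional.

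*Existence.* Consider the closed convex subset of $L^1$ consisting of the probability densities on $[0,\log AL]$ with
$$qf_0\le p\le\|f_0\|_\infty+2U\|f\|_\infty .$$
The right side of (14) maps this set into itself, and it is continuous because $F\ge cq^2$. A translation by $\theta$ changes its last term by at most $\|f(\cdot,\cdot+\theta)-f\|_1$ in $L^1$. So the image is relatively compact, and Schauder's theorem gives a fixed point.

*Normalization.* Now take any solution, in the version for which (14) holds at every $t$. Define
$$k(u,v)=\frac{(1-q)f(u,v)e^{2v-2u}}{F(u)},\qquad c_*=\iint k,\qquad h(t)=c_*e^{2t}p(t),\qquad z=c_*q .$$
For $t<\log L$,
$$h(t)=ze^{2t}f_0(t)+\iint\frac{k(u,v)}{c_*}\,h(t-v)\,h(t-v+u)\,du\,dv, \tag{15}$$
and for larger $t$ this holds with "$\le$". Let $\sigma$ be the probability density on $[-U,U]$ proportional to $1/F$. Then $k/c_*\le C\sigma(u)$ everywhere, and $k/c_*\ge c\,\sigma(u)$ for $v\in I$. We will need to know nothing else about $\sigma$.

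Put $G(y)=\int\sigma(u)h(y)h(y+u)\,du$. Choose $\eta>0$ so that both intervals in the assumptions have length at least $U+2\eta$, and call an interval of length $\eta$ *short*. The following two facts hold at all positions to the left of $\log L-C$.

1. If $E$ is short, then $h\ge c\int_EG$ on the interval $\{t:t-E\subseteq I\}$, whose length is at least $U+\eta$. This follows from (15).
2. If $h\ge\theta$ on an interval of length $U+\eta$, then $G\ge\theta^2/2$ on a short interval at one of its ends. This is because $\sigma$ gives mass at least $1/2$ to one sign of $u$.

*Upper bound.* By these facts, within a bounded distance of any short interval $E$ there is another, $E'$, with $\int_{E'}G\ge(\int_EG)^2/K'$, where $K'$ is a constant. But $p$ is bounded and $c_*\le C/q^2$, so $h\le CM^2/q^2$. If $\int_EG>2K'$, then $O(\log\log M)$ iterations contradict this bound. So, for large $M$, we have $\int_EG\le2K'$ for all short intervals to the left of $t_M=\log L-C\log\log M$.

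Applying the second fact to $h\ge zf_0$ now shows that $z\le C$. Then (15) gives $h\le C$ on $[0,t_M]$.

*Lower bound.* Let $b_0=\sup e^{2t}f_0(t)$, and note that $c_*=\int_0^\infty h(t)e^{-2t}dt$. If $zb_0\le1/4$, then stepping forward in (15) gives $h\le2zb_0$ everywhere. This implies $c_*\le zb_0=c_*qb_0$. Hence, for $q<1/b_0$, we must have $z>1/(4b_0)$.

Let $\ell=U+\max_{\mathcal S}v$. Suppose that $h\le1$ on $[t-\ell,t]$ for some $t\in[\log A,t_M]$. By (15), $h\le1$ from there on, so that $h\le C$ everywhere. Then $c_*\le C$ and $z\le Cq$, which is impossible for small $q$.

So every interval of length $\ell$ in $(\log A,t_M]$ contains a point at which $h>1$. By (15), there is a short interval $E$ within a bounded distance of that point with $\int_EG\ge c$. By the first fact, $h\ge c$ on a nearby interval of length $U$. Since $p(t)=(q/z)e^{-2t}h(t)$ and $z\asymp1$, the theorem follows. $\square$

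We have not proved uniqueness or a sharp threshold in this setting, and we do not know whether the assumption on the length of $I$ can be dropped.

## 6 Scenes

Return to the scale-free rules of §3. When the compositional measure has no atoms, the distribution on scenes defined in §5 of [6] is the Poisson process with that measure as its intensity. Such a scene has one object on average. To keep a fixed density of objects as the screen grows, superimpose $M^d$ independent scenes, with $M$ an integer. By Theorem 4.2, the objects of bounded size anchored in a bounded region converge to a Poisson process with intensity $dx\,P_\infty(d\omega)$. The objects of nearly screen size leave the picture in this limit.

Now reduce the limiting scene by a large factor $a$. The number of objects that are anchored in a region $D$ and have size greater than $r$ is then Poisson, with mean
$$|D|\,a^d\,P_\infty(s>ar).$$
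If $q>q_c$, this mean tends to zero, and from far away no object is visible. If $q\le q_c$, it stays between two constant multiples of $|D|\,r^{-d}$, however large $a$ is.

For the dashed lines of Proposition 4.3, with $q\le q_c$, the mean converges. The positions, directions and lengths of the objects therefore converge to a Poisson process with intensity
$$\text{const}\cdot r^{-3}\,dx\,d\theta\,dr,$$
which is invariant under every similarity of the plane. This is the law of placements and sizes that is postulated in [2] and [10]. Here it arises from one composition rule, even if all the primitives have the same length. For the rule of Proposition 4.4, again with $q\le q_c$, the reduced scenes have no limit. At every magnification their sizes cluster at levels about an octave apart.

These statements concern scenes built with one label and binary compositions. Systems with several interacting labels, and the passage from scenes to images with occlusion, are not treated here.
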